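# The Optimal Entrywise Rank of Hyperspherical Harmonic Factorizations of Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryan and Damle approximate isotropic kernel matrices by pairing complete sets of hyperspherical harmonics with compressed radial functions. We determine the smallest rank of any factorization of this form that approximates a Matérn kernel of smoothness $\nu$ to uniform error $\varepsilon$ on the unit ball, in fixed dimension $d\ge3$. Up to logarithms it is $\varepsilon^{-\theta}$, where
$$\theta=\max\Big\{\frac{d-2}{2\nu},\ \frac{2(d-1)}{4\nu+1},\ \frac{2d}{4\nu+d}\Big\}.$$
Our upper and lower bounds agree up to constant factors, except at $4\nu=d-2$, where they differ by less than a logarithm. The exponent is always below the $d/(2\nu)$ that the Nyström method and truncated eigendecompositions require in the worst case. Harmonic factorizations come within a constant of the best unrestricted rank exactly when $4\nu>d(d-2)$. The lower bounds also hold on finite worst-case datasets, with radial functions that may depend on the data.

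## 1 Introduction

Kernel methods work with the matrix
$$K_{ij}=\kappa(\|x_i-x_j\|),\qquad x_1,\dots,x_N\in\mathbb R^d,$$
which is too large to form for big datasets. An expansion $\kappa(\|x-y\|)\approx\sum_{l\le r}u_l(x)v_l(y)$ replaces it with a product $UV^T$ of $N\times r$ matrices. The rank $r$ then governs the cost of everything that follows.

The Harmonic Decomposition Factorization (HDF) of Ryan and Damle (2022) builds such an expansion from the rotational symmetry of the kernel. Let $\gamma$ be the angle between $x$ and $y$, with the origin assigned any fixed direction. Let $\alpha=d/2-1$, and let $P_k=C_k^\alpha/C_k^\alpha(1)$ be the normalized Gegenbauer polynomial. The output of HDF is a finite sum
$$F(x,y)=\sum_k P_k(\cos\gamma)\,f_k(\|x\|,\|y\|),\qquad f_k(\rho,\rho')=\sum_{l=1}^{s_k}u_{kl}(\rho)v_{kl}(\rho').\tag{1}$$
The addition theorem splits $P_k(\cos\gamma)$ into $h_k\asymp(k+1)^{d-2}$ products of harmonics of order $k$. Hence $U$ and $V$ have
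$$\operatorname{rank}(F):=\sum_k h_ks_k$$
columns. We call any $F$ of the form (1), with arbitrary real functions $u_{kl},v_{kl}$, a *harmonic factorization*.

HDF reduces the radial ranks $s_k$ and leaves the harmonics uncompressed. Its authors give an entrywise error bound and report nearly optimal ranks in experiments. They argue that compressing the harmonics should gain little when the points fill space, and they leave such compression for future work. This raises two questions. How far can the rank be lowered while keeping the form (1)? And how much is lost by keeping that form?

### 1.1 Contributions

We answer both questions for the entrywise error and for kernels of the form
$$\kappa(r)=\int_0^\infty e^{-\lambda^2r^2}\,\mu(d\lambda),\qquad \mu([L,\infty))\asymp L^{-2\nu}\quad(L\ge1),\tag{2}$$
where $\mu$ is a finite positive measure and $\nu>0$. The Matérn kernel with lengthscale $\sigma$ satisfies (2), since it equals
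$$\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}e^{-\nu r^2/(2\sigma^2t)}\,dt.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$ and $\kappa$. Define
$$\Phi(\varepsilon)=\begin{cases}
\varepsilon^{-(d-2)/(2\nu)}\log(1/\varepsilon), & 4\nu<d-2,\\
\varepsilon^{-2}\log^2(1/\varepsilon), & 4\nu=d-2,\\
\varepsilon^{-2(d-1)/(4\nu+1)}, & d-2<4\nu<d(d-2),\\
\varepsilon^{-2/(d-1)}\log(1/\varepsilon), & 4\nu=d(d-2),\\
\varepsilon^{-2d/(4\nu+d)}, & 4\nu>d(d-2).
\end{cases}$$

**Theorem 1.** *Fix $d\ge3$ and a kernel satisfying (2). The following hold for all sufficiently small $\varepsilon>0$.*

1. *There is a harmonic factorization $F$ of rank $O(\Phi(\varepsilon))$ with $|\kappa(\|x-y\|)-F(x,y)|\le\varepsilon$ for all $x,y$ in the unit ball.*
2. *There is a set $\mathcal X_\varepsilon$ of $\varepsilon^{-O(1)}$ points in the unit ball such that every harmonic factorization with error at most $\varepsilon$ on $\mathcal X_\varepsilon\times\mathcal X_\varepsilon$ satisfies*
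$$\operatorname{rank}(F)\gtrsim\begin{cases}\Phi(\varepsilon),&4\nu\ne d-2,\\ \varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon),&4\nu=d-2.\end{cases}$$

Two classical rates serve as benchmarks, and Appendix C recalls their proofs. Approximations with a positive semidefinite residual need rank $\gtrsim\varepsilon^{-d/(2\nu)}$ on worst-case data. These include the Nyström method and the truncated eigendecomposition. The best unrestricted rank is $\asymp\varepsilon^{-2d/(4\nu+d)}$.

Part 1 improves on the first benchmark by a power of $1/\varepsilon$ for every $d\ge3$ and $\nu>0$. It improves in the same way on the expansion that HDF forms before radial compression (Remark 1). Comparison with the second benchmark answers the second question.

**Corollary 2.** *Under the assumptions of Theorem 1, harmonic factorizations attain the optimal rank for uniform error on the ball, up to a constant factor, if and only if $4\nu>d(d-2)$. They lose a factor $\asymp\log(1/\varepsilon)$ when $4\nu=d(d-2)$, and a power of $1/\varepsilon$ when $4\nu<d(d-2)$.*

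## 2 Prior Work

Expansions in harmonics underlie the fast multipole method (Greengard and Rokhlin, 1987). Ryan and Damle (2022), whose work is closest to ours, construct them automatically for general isotropic kernels. Han, Zandieh and Avron (2022) study kernels of a form similar to (1), which they call generalized zonal kernels. They then sample random directions, so their final approximation is no longer a harmonic factorization. Wang, Li and Darve (2018) give upper bounds on the rank of radial kernels through other analytic expansions.

Another line of work studies entrywise error with no symmetry constraint. Modell (2024) bounds it for truncated eigendecompositions, and Ullrich (2026) for skeleton and Nyström approximations. The unrestricted problem is that of bilinear approximation (Temlyakov, 1989). For our kernels its order follows from the sparse trigonometric approximations of DeVore and Temlyakov (1995). We know of no earlier determination of the optimal rank within the class (1).

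Several of our tools are borrowed. We sparsify by partial coloring (Spencer, 1985; Gluskin, 1989), in the form given by Lovett and Meka (2015). Repeatedly coloring the smallest weights while reproducing a smooth part exactly follows Matoušek (1996). The count $\delta^{-2}\log(2+L\delta^2)$ below also appears in Alon and Klartag (2017). Our lower bound uses a theorem of Alon (2009) and the weighted Cauchy–Schwarz argument familiar from multiplier theorems (Hörmander, 1960). The ingredients specific to (1) are interpolation in the harmonic order (Lemma 4) and an inequality that limits what any choice of orders can gain (Lemma 8).

## 3 Methods

### 3.1 Overview

At frequency $L$ the kernel involves about $L$ harmonic orders. Each has radial rank about $L$, and each radial function costs about $L^{d-2}$ columns. Nearby orders agree at angles close to $0$ and are small at angles far from $0$ and $\pi$. We show that $T$ orders can therefore stand in for all of them with relative error $T^{-\alpha}$. Sparsifying the remainder gains a further factor $(LT)^{-1/2}$ at no increase in the order of the rank.

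Sections 3.3–3.6 turn this into a proof of part 1. Section 3.7 proves part 2 by splitting the orders into $T$ windows and showing that most windows need large radial rank.

### 3.2 Methodology

We write $\rho=\|x\|$ and $\rho'=\|y\|$. The integral $\int\cdot\,d\omega$ is the average over the direction of $y$. We use $|P_k|\le1$ and $\int P_kP_l\,d\omega=\delta_{kl}/h_k$. A *dyadic* number is one of $1,2,4,\dots$. We fix a smooth even function $\chi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-3/2,3/2]$.

The number of radial functions used at frequency $L$ and relative accuracy $\delta\le1$ will be of order
$$m(L,\delta)=\begin{cases}\delta^{-2}\log(2+L\delta^2),&\delta\ge L^{-1/2},\\ L\min\{L,(L\delta^2)^{-1/(d-1)}\},&\delta<L^{-1/2}.\end{cases}$$
Note that $\delta^2m(L,\delta)$ is nondecreasing in $\delta$. For $0<\varepsilon\le1/2$ put
$$\delta_L=\varepsilon L^{2\nu},\qquad L_0=\varepsilon^{-1/(2\nu)},\qquad L_1=\varepsilon^{-2/(4\nu+1)},\qquad L_2=\varepsilon^{-2/(4\nu+d)}.$$
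Substitution gives
$$L^{d-2}m(L,\delta_L)=\begin{cases}L^d,&L\le L_2,\\ \varepsilon^{-2/(d-1)}L^{(d(d-2)-4\nu)/(d-1)},&L_2\le L<L_1,\\ \varepsilon^{-2}L^{d-2-4\nu}\log\big(2+(L/L_1)^{4\nu+1}\big),&L_1\le L\le L_0.\end{cases}\tag{3}$$
Summing over dyadic $L$, we obtain
$$\sum_{L\le L_0}L^{d-2}m(L,\delta_L)\asymp\Phi(\varepsilon).\tag{4}$$
Indeed, in the first, third and fifth cases of $\Phi$, the sum is dominated by the terms near $L_0$, $L_1$ and $L_2$ respectively. In the second case the whole range $[L_1,L_0]$ contributes, and in the fourth case the whole range $[L_2,L_1]$ does.

### 3.3 Analytic Expansion

We first reduce to radial functions that are sinusoids and do not depend on the order $k$. Call
$$W(t,\gamma)=\sum_{k\ge0}\sum_{\xi\in\mathbb Z}c_{k\xi}\,e^{i\xi t}P_k(\cos\gamma)$$
a *model function* if
$$\sum_{\max(1,k,|\xi|)\ge L}|c_{k\xi}|\le L^{-2\nu}\qquad\text{for all real }L\ge1.\tag{5}$$
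In particular $|W|\le1$. We call each $e^{i\xi t}P_k(\cos\gamma)$ a *term*, and say that it *costs* $h_k$.

**Lemma 3.** *For every $A>0$ there are a constant $C$ and model functions $W_{j\eta}$ such that, on the unit ball,*
$$\kappa(\|x-y\|)=C\sum_{j\ge0}\sum_{\eta\in\mathbb Z}\frac{2^{-2\nu j}}{(1+|\eta|)^{A}}\,g_{j\eta}(\rho)g_{j\eta}(\rho')\,W_{j\eta}\big(2^{j-1}(\rho-\rho'),\gamma\big),\tag{6}$$
*where $g_{j\eta}(\rho)=\mathbf 1[2^j\rho\le3]\,e^{i\eta2^{j-1}\rho}$.*

The proof, in Appendix A, splits the ball into dyadic shells and takes a Fourier series on each. Every term of $W_{j\eta}$ contributes one complex product $u(\rho)v(\rho')P_k(\cos\gamma)$ to (6). It therefore suffices to approximate model functions at small total cost.

### 3.4 Additional Compression

We will track the angles at which errors occur, so that errors from different frequencies do not accumulate. For this purpose let
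$$\Omega(z)=\min(z,1/z)^{1/4},\qquad\Omega(0)=0.$$

**Lemma 4 (interpolation in the order).** *Let $1\le T\le M$. There is a set of $O(T)$ orders, each $O(M)$, with the following property. For every integer $k\ge0$ with $M/2-1\le k<2M$, some linear combination $\tilde P_k$ of the Gegenbauer polynomials of these orders satisfies*
$$|P_k(\cos\gamma)-\tilde P_k(\cos\gamma)|\lesssim T^{-\alpha}\,\Omega(M|\sin\gamma|/T)^2.$$

*Proof.* Write $\nabla a_k=a_{k+2}-a_k$, and display the parameter as $P_k^{(\alpha)}$. We claim that for every $\alpha>0$ and integer $q\ge0$,
$$|\nabla^qP_k^{(\alpha)}(\cos\gamma)|\le C_{\alpha,q}\,|\sin\gamma|^q(1+k|\sin\gamma|)^{-\alpha}.\tag{7}$$
The case $q=0$ is classical (Szegő, 1975, Theorem 7.32.2). The contiguous relation DLMF 18.9.8, in our normalization, reads
$$\nabla P_k^{(\alpha)}=-\frac{2(k+\alpha+1)}{2\alpha+1}\,\sin^2\gamma\;P_k^{(\alpha+1)}.$$
Hence for $q\ge1$,
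$$\nabla^qP_k^{(\alpha)}=-\frac{2\sin^2\gamma}{2\alpha+1}\Big[(k+\alpha+1)\nabla^{q-1}P_k^{(\alpha+1)}+2(q-1)\nabla^{q-2}P_{k+2}^{(\alpha+1)}\Big],$$
and (7) follows by induction on $q$.

Let $H=\lceil M/T\rceil$ and write $k=2n+e$ with $e\in\{0,1\}$. Let $n_1,\dots,n_d$ be the first $d$ multiples of $H$ exceeding $n$, with Lagrange basis polynomials $\ell_1,\dots,\ell_d$. Set
$$\tilde P_k=\sum_{i=1}^d\ell_i(n)P_{2n_i+e}.$$
As $k$ varies, only $O(T)$ orders occur, and each is $O(M)$. Also $\sum_i|\ell_i(n)|=O(1)$.

By Newton's forward difference formula, for $0\le j\le dH$ the sequence $j\mapsto P_{k+2j}$ differs from a polynomial of degree less than $d$ by $O(H^d\sup_{i\ge0}|\nabla^dP_{k+2i}|)$. Interpolation reproduces that polynomial. Applying (7) with $q=0$ and $q=d$, and writing $z=M|\sin\gamma|/T$, we get
$$|P_k-\tilde P_k|\lesssim\min(1,z^d)(1+Tz)^{-\alpha}\le T^{-\alpha}\min(z^{d-\alpha},z^{-\alpha}).$$
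Both $\alpha$ and $d-\alpha$ are at least $1/2$, which gives the claim. ∎

The next lemma is proved in Appendix B.

**Lemma 5 (sparsification).** *Let $L\ge1$, $1\le T\le M$ and $z=M|\sin\gamma|/T$. Let $a_i(t,\gamma)$ be finitely many trigonometric polynomials, of degree $O(L)$ in $t$ and $O(M)$ in $\gamma$, with $|a_i|\le\Omega(z)^2$. Let $f=\sum_iw_ia_i$ with $\sum_i|w_i|\le1$. For every $n\ge1$ there is a linear combination $g$ of $O(n)$ of the $a_i$ such that, everywhere,*
$$|f-g|\lesssim\sqrt{\frac{\log(2+LT/n)}{n}}\;\Omega(z).$$

To apply it we need building blocks that vanish at $\gamma=0$ and $\gamma=\pi$. For $k=2n+e\ge2$ with $e\in\{0,1\}$, define
$$k^*=2\lfloor n/2\rfloor+e,\qquad D_k=P_k-P_{k^*}.$$

**Lemma 6.** *Let $2\le M\le L$ be dyadic, and let*
$$f=\sum_{M\le k<2M}\ \sum_{|\xi|<2L}c_{k\xi}\,e^{i\xi t}D_k(\cos\gamma),\qquad\sum|c_{k\xi}|\le1.$$
*Let $0<\delta\le1$ and $T=\max\{1,(L\delta^2)^{-1/(d-1)}\}$. There is a combination $g$ of $O(m(L,\delta))$ terms, each of order $O(M)$, with*
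$$|f-g|\lesssim\delta\,\Omega(M|\sin\gamma|/T).$$

*Proof.* Suppose $\delta\ge L^{-1/2}$, so that $T=1$. With $z=M|\sin\gamma|$, the cases $q=0,1$ of (7) give $|D_k|\lesssim\min(z,z^{-\alpha})\le\Omega(z)^2$. Lemma 5 with $n=m(L,\delta)$ gives the result.

Suppose $\delta<L^{-1/2}$. If $T\ge M$, take $g=f$, which has $O(LM)=O(L\min\{L,T\})$ terms.

If $T<M$, let $\tilde D_k=\tilde P_k-\tilde P_{k^*}$ be given by Lemma 4, and write
$$f=\sum c_{k\xi}e^{i\xi t}\tilde D_k+\sum c_{k\xi}e^{i\xi t}(D_k-\tilde D_k).$$
Keep the first sum, and apply Lemma 5 to the second with $n=LT$. The error is at most a constant times $T^{-\alpha}(LT)^{-1/2}\Omega(z)=\delta\,\Omega(z)$, where $z=M|\sin\gamma|/T$. All the functions $e^{i\xi t}\tilde D_k$ lie in the span of one set of $O(LT)$ terms. The retained functions $e^{i\xi t}D_k$ add $O(LT)$ more. ∎

### 3.5 Error

Let $W$ be a model function and $0<\varepsilon\le1/2$. Discard the terms with $\max(k,|\xi|)>L_0$. By (5), this changes $W$ by at most $\varepsilon$.

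Expand each remaining $P_k$ as $D_k+D_{k^*}+D_{k^{**}}+\cdots$, ending with $P_0$ or $P_1$. The chain $k,k^*,\dots$ visits each dyadic range $[M,2M)$ with $2\le M\le k$ exactly once. The truncated function becomes
$$W^{0}+\sum_{2\le M\le L\le L_0}W^{M,L}\qquad(M,L\text{ dyadic}).$$
Here $W^0$ collects the final terms, of orders $0$ and $1$. The block $W^{M,L}$ collects the multiples of $e^{i\xi t}D_k$ with $M\le k<2M$ and $L\le\max(M,|\xi|)<2L$. An original term of order $k'$ contributes to this block at most once, and only if $\max(k',|\xi|)\ge L$. By (5), the coefficients of the block have absolute sum at most $L^{-2\nu}$.

Keep $W^0$ exactly. Apply Lemma 6 to $L^{2\nu}W^{M,L}$ with
$$\delta_{M,L}=(M/L)^{1/4}\delta_L,$$
and let $T_{M,L}$ be the resulting value of $T$. The total error of the blocks is at most a constant times
$$\varepsilon\sum_{M\le L}(M/L)^{1/4}\,\Omega\big(M|\sin\gamma|/T_{M,L}\big).$$
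Fix the ratio $M/L$. Doubling $L$ then doubles $M$ and does not increase $T_{M,L}$, so the argument of $\Omega$ at least doubles. The values of $\Omega$ along such a sequence sum to $O(1)$. Summing over the ratios shows that $W$ is approximated uniformly to within $O(\varepsilon)$.

### 3.6 Complexity

Since $\delta^2m(L,\delta)$ is nondecreasing, $m(L,\delta_{M,L})\le(L/M)^{1/2}m(L,\delta_L)$. As $d\ge3$, the blocks cost at most a constant times
$$\sum_{L\le L_0}m(L,\delta_L)\sum_{M\le L}M^{d-2}(L/M)^{1/2}\lesssim\sum_{L\le L_0}L^{d-2}m(L,\delta_L)\asymp\Phi(\varepsilon).$$
The part $W^0$ costs $O(L_0)$, which is also $O(\Phi(\varepsilon))$.

Now return to (6). Let $\theta$ be the exponent of $1/\varepsilon$ in $\Phi$, and choose $A$ with $(A-2)\theta>1$. Approximate $W_{j\eta}$ with tolerance
$$\varepsilon_{j\eta}=2^{\nu j}(1+|\eta|)^{A-2}\varepsilon,$$
replacing it by zero if $\varepsilon_{j\eta}>1/2$. The total error is
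$$\lesssim\varepsilon\sum_{j,\eta}2^{-\nu j}(1+|\eta|)^{-2}\lesssim\varepsilon.$$
For $\varepsilon\le\varepsilon'\le1/2$ we have $\Phi(\varepsilon')\le(\varepsilon/\varepsilon')^\theta\Phi(\varepsilon)$. The total cost is therefore
$$\lesssim\Phi(\varepsilon)\sum_{j,\eta}2^{-\theta\nu j}(1+|\eta|)^{-(A-2)\theta}\lesssim\Phi(\varepsilon).$$
Taking real parts at most doubles each $s_k$. Rescaling $\varepsilon$ by a constant proves part 1 of Theorem 1. ∎

The factorization does not depend on the data. Once it has been constructed, forming $U$ and $V$ takes time linear in $N$, and a matrix-vector product takes $O(N\Phi(\varepsilon))$ operations.

### 3.7 Lower Bound

The exact radial coefficients of the kernel are
$$r_k(\rho,\rho')=h_k\int\kappa(\|x-y\|)P_k(\cos\gamma)\,d\omega.$$
They concentrate near $\rho=\rho'$, as shown in Appendix A.

**Lemma 7.** *For $k\ge1$ and $\rho,\rho'\in[1/2,1]$,*
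$$r_k(\rho,\rho)\gtrsim k^{-2\nu-1},\qquad|r_k(\rho,\rho')|\lesssim k^{-2\nu-1}(1+k|\rho-\rho'|)^{-2}.$$

As Lemma 4 shows, an accurate factorization need not have $f_k$ close to $r_k$. The next lemma shows that their sums over windows of orders must be close on average. For dyadic $T\le L$, put $H=L/T$ and
$$\varphi_j(k)=\chi\Big(\frac{4(k-L-jH)}{H}\Big),\qquad0\le j<T.$$
These windows have disjoint supports inside $[L/2,2L)$, and $\sum_k\varphi_j(k)\asymp H$.

**Lemma 8.** *Let $L\ge4d$. Suppose $|E(\gamma)|\le\varepsilon$ for all $\gamma$, and let $e_k=h_k\int EP_k\,d\omega$. Then*
$$\sum_{j<T}\Big(\sum_k\varphi_j(k)e_k\Big)^2\lesssim\varepsilon^2T^{d-2}.$$

*Proof.* Let $\sum_j\beta_j^2=1$, and set
$$a(k)=\sum_j\beta_j\varphi_j(k),\qquad\Theta=\sum_ka(k)h_kP_k.$$
Then $\sum_ka(k)e_k=\int E\Theta\,d\omega$. By duality it suffices to show that $\|\Theta\|_1^2\lesssim T^{d-2}$.

We have $a(k)=\int\Theta P_k\,d\omega$ and $\|\Theta\|_2^2=\sum_ka(k)^2h_k$. The recurrence
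$$(2k+2\alpha)\cos\gamma\;P_k=(k+2\alpha)P_{k+1}+kP_{k-1}$$
shows that multiplying $\Theta$ by $1-\cos\gamma$ replaces $a(k)$ with
$$-\frac{a(k+1)-2a(k)+a(k-1)}2-\frac{\alpha}{2k+2\alpha}\big(a(k+1)-a(k-1)\big).$$

As a function of real $k$, each $\varphi_j$ has $n$th derivative $O(H^{-n})$ for every fixed $n$. On $k\ge L/4$, the coefficient $\alpha/(2k+2\alpha)$ has $n$th derivative $O(H^{-1-n})$. One application of the operator therefore gains a factor $H^{-2}$ in all the derivative bounds. It also widens the support by one on each side.

After at most $d$ applications, the supports still lie in $[L/4,3L]$, have length $O(H)$, and have bounded overlap. Hence
$$\big\|(1+H^2(1-\cos\gamma))^d\,\Theta\big\|_2^2\lesssim HL^{d-2}.$$
Also $\int(1+H^2(1-\cos\gamma))^{-2d}\,d\omega\lesssim H^{1-d}$. Cauchy–Schwarz gives $\|\Theta\|_1^2\lesssim(L/H)^{d-2}$. ∎

We also use the following theorem of Alon (2009). If a real $n\times n$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\delta$ in absolute value, where $1/(2\sqrt n)\le\delta<1/4$, then its rank is at least $c\log n/(\delta^2\log(1/\delta))$ for an absolute constant $c>0$.

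For dyadic $n$, let $\mathcal G_n=\{\frac12+\frac a{2n}:0\le a<n\}$. These grids of radii are nested. Let $\mathcal G$ be the largest one with $n\le L_0$, and put
$$S_L=\sum_{L/2\le k<2L}s_k.$$

**Lemma 9.** *There are constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose $F$ has error at most $\varepsilon$ for all angles and all $\rho,\rho'\in\mathcal G$. Let $L\ge C_0$ be dyadic.*

*(a) If $T\le L$ is dyadic and $L\delta_L^2T^{d-1}\le c_0$, then $S_L\gtrsim LT$.*

*(b) If $L^{-1/4}\le\delta_L\le c_0$, then $S_L\gtrsim\dfrac{\log L}{\delta_L^2\log(1/\delta_L)}$.*

*Proof.* In both cases $\delta_L<1$, so $L\le L_0$. For dyadic $n\le L$, form the matrices
$$R_j=\sum_k\varphi_j(k)r_k,\qquad F_j=\sum_k\varphi_j(k)f_k$$
on $\mathcal G_n\times\mathcal G_n$. The windows are disjoint, so the matrix ranks of the $F_j$ sum to at most $S_L$. Lemma 8 gives
$$\sum_j|(R_j-F_j)_{ab}|^2\lesssim\varepsilon^2T^{d-2}\qquad\text{for every entry }(a,b).\tag{8}$$
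Lemma 7 gives, for $a\ne b$,
$$(R_j)_{aa}\gtrsim\frac{L^{-2\nu}}T,\qquad|(R_j)_{ab}|\lesssim\frac{L^{-2\nu}}T\Big(\frac n{L|a-b|}\Big)^2.\tag{9}$$

(a) Take $n=L/B$ for a large dyadic constant $B$. By (9) and Gershgorin's theorem, every eigenvalue of the symmetric matrix $R_j$ is $\gtrsim L^{-2\nu}/T$.

Suppose $S_L\le nT/4$. Then at least half of the $F_j$ have rank at most $n/2$. The Eckart–Young theorem and (8) give
$$Tn\,\frac{L^{-4\nu}}{T^2}\lesssim\sum_j\|R_j-F_j\|_F^2\lesssim n^2\varepsilon^2T^{d-2}.$$
Thus $L\delta_L^2T^{d-1}\gtrsim1$, a contradiction if $c_0$ is small enough.

(b) Take $T=1$ and $\sqrt L/2<n\le\sqrt L$. By (8) and (9), if $c_0$ is small, the matrix $L^{2\nu}F_0$ has diagonal entries $\gtrsim1$. Its off-diagonal entries are $O(\delta_L+1/L)=O(\delta_L)$. Since $\delta_L\ge1/(2\sqrt n)$, Alon's theorem applies to a constant multiple of this matrix. ∎

*Proof of Theorem 1, part 2.* First suppose that $F$ satisfies the hypothesis of Lemma 9. Each order is counted in at most two of the $S_L$, so
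$$\operatorname{rank}(F)\gtrsim\sum_LL^{d-2}S_L.$$

If $4\nu>d-2$, apply (a) with the largest admissible $T$. For a small constant $c$, this gives $S_L\gtrsim m(L,\delta_L)$ whenever $C_0\le L\le cL_1$. By (3), this range carries a constant fraction of the sum (4).

If $4\nu<d-2$, apply (b) to the largest dyadic $L$ with $\delta_L\le c_0$. This gives $\operatorname{rank}(F)\gtrsim L_0^{d-2}\log L_0\asymp\Phi(\varepsilon)$.

If $4\nu=d-2$, then (b) applies to $\asymp\log(1/\varepsilon)$ consecutive dyadic values of $L$. The $i$th largest has $\log(1/\delta_L)\asymp i$, and so contributes $\gtrsim\varepsilon^{-2}\log(1/\varepsilon)/i$. Summing over $i$ gives the stated bound.

It remains to pass to finitely many angles. Let $\mathcal X_\varepsilon$ consist of the points whose radius lies in $\mathcal G$ and whose direction is one of $n_\gamma=\lceil\varepsilon^{-C}\rceil$ equally spaced directions on a great circle. Let $F$ have error at most $\varepsilon$ on this set.

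We may assume $\operatorname{rank}(F)\le\Phi(\varepsilon)$. Since $h_k>k$, for fixed radii $F$ is then a trigonometric polynomial in $\gamma$ of degree at most $\Phi(\varepsilon)$. It is $O(1)$ at the multiples of $2\pi/n_\gamma$. For large $C$, Bernstein's inequality shows that it is $O(1)$ everywhere, with derivative $O(\Phi(\varepsilon))$. The kernel is Hölder continuous, since
$$|\kappa(r)-\kappa(r')|\le\int\min(1,\lambda|r-r'|)\,\mu(d\lambda)\lesssim|r-r'|^{\min(1,\nu)}.$$
For large $C$, the error is therefore at most $2\varepsilon$ for all angles and all radii in $\mathcal G$. The preceding argument applies with $2\varepsilon$ in place of $\varepsilon$. ∎

**Remark 1.** Lemma 9(b) forces $F$ to use an order $\gtrsim L_0$. HDF with Chebyshev degree $p$ uses orders up to $p/2$, so on $\mathcal X_\varepsilon$ it needs $p\gtrsim\varepsilon^{-1/(2\nu)}$. Before radial compression its expansion has $\asymp p^d\gtrsim\varepsilon^{-d/(2\nu)}$ columns. Truncating eigendecompositions of the exact coefficients $r_k$ does not improve this worst-case exponent, because the residual is positive semidefinite. HDF truncates polynomial approximations of the $r_k$ instead. For its compressed output we claim only the lower bound of Theorem 1.

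### 3.8 Limitations

At $4\nu=d-2$ our bounds differ by a factor $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and we have not closed this gap. It comes from the factor $\log(1/\delta)$ that separates Alon's bound from $m(L,\delta)$.

The lower bound holds for every dataset containing $\mathcal X_\varepsilon$, however densely it fills the ball. Some condition on the data is necessary. If all the points have different norms, unrestricted radial functions of order zero can encode any low-rank matrix.

The results concern entrywise error as $\varepsilon\to0$, with the dimension and kernel fixed. They do not contradict the favorable comparisons with the SVD reported for HDF. The Gaussian and Cauchy kernels do not satisfy (2). Our construction need not be positive semidefinite, and we have not optimized its constants or implemented it.

## 4 Examples

The table gives the exponent of $1/\varepsilon$ in the rank, ignoring logarithms. Starred rows use the dimensions and Matérn kernels of the experiments of Ryan and Damle.

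| $d$ | $\nu$ | Nyström or eigendecomposition (lower bound) | Best harmonic | Best unrestricted |
|---|---|---|---|---|
| 3 | 1/2 | 3 | 4/3 | 6/5 |
| 3 | 3/2 | 1 | 2/3 | 2/3 |
| 5* | 3/2 | 5/3 | 8/7 | 10/11 |
| 5* | 5/2 | 1 | 8/11 | 2/3 |
| 8 | 1/2 | 8 | 6 | 8/5 |
| 8* | 3/2 | 8/3 | 2 | 8/7 |
| 8* | 5/2 | 8/5 | 14/11 | 8/9 |

In three dimensions, harmonic factorizations have optimal order for every $\nu>3/4$. In all four starred settings they do not. For fixed $\nu$, the harmonic exponent grows linearly with $d$, while the unrestricted exponent stays below $2$.

## 5 Conclusion

For Matérn kernels on the ball in fixed dimension $d\ge3$, we have found the optimal entrywise rank of harmonic factorizations. The answer is sharp up to constants for all but one smoothness in each dimension. Letting neighboring orders share radial functions, and sparsifying what remains, improves polynomially on spectral truncation. Below $\nu=d(d-2)/4$, a further polynomial gain is available, but in the worst case only by giving up complete sets of harmonics. The exact order at $\nu=(d-2)/4$ remains open, as does the practical value of adding interpolation in the order to HDF.

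## A Derivation of the Expansion and the Radial Estimates

Put $w=\sin^2(\gamma/2)$. On functions of $w$, the spherical Laplacian is
$$\Delta=w(1-w)\partial_w^2+\tfrac{d-1}2(1-2w)\partial_w.$$
It is self-adjoint, and $\Delta P_k=-k(k+d-2)P_k$. For $\Lambda\ge1$ and $v=\Lambda^2w$,
$$\Lambda^{-2}\Delta=v(1-v/\Lambda^2)\partial_v^2+\tfrac{d-1}2(1-2v/\Lambda^2)\partial_v.\tag{10}$$
The polynomials in $v$ appearing here have coefficients bounded uniformly in $\Lambda$. For $\Lambda\ge1$ we also have
$$\int e^{-\Lambda^2w}\,d\omega\asymp\Lambda^{1-d},\qquad\int we^{-\Lambda^2w}\,d\omega\lesssim\Lambda^{-1-d}.\tag{11}$$

**Proof of Lemma 3.** We may assume $A>d+2\nu$. With $t=(\rho-\rho')/2$ and $b=(\rho+\rho')/2$, we have $|t|\le b\le1$ and
$$\|x-y\|^2=4Q(t,b,w),\qquad Q=t^2(1-w)+b^2w.$$
For $\lambda\ge0$, let $J(\lambda)=\lfloor\log_2\max(\lambda,1)\rfloor$. For $0\le j\le J=J(\lambda)$, define on $\mathbb R^2\times[0,1]$
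$$G_{\lambda j}(t,b,w)=\chi(t/2)\,\psi(b)\,e^{-4(2^{-j}\lambda)^2Q(t,b,w)},$$
where $\psi(b)=\chi(b)-\chi(2b)$ if $j<J$, and $\psi=\chi$ if $j=J$. Since $Q$ is homogeneous of degree two in $(t,b)$, telescoping gives
$$e^{-\lambda^2\|x-y\|^2}=\sum_{j=0}^JG_{\lambda j}(2^jt,2^jb,w).\tag{12}$$

Let $\Lambda=\max(1,2^{-j}\lambda)$. We claim that for all fixed $p,q,n\ge0$,
$$|\partial_t^p\partial_b^q\Delta^nG_{\lambda j}|\lesssim\Lambda^{p+2n}e^{-c\Lambda^2(t^2+w)}.\tag{13}$$
For $j=J$ we have $\Lambda<2$, and (13) follows from smoothness and compact support.

For $j<J$, the support has $|b|\ge1/2$ and $|t|\le3$, so $Q\ge(t^2+w)/72$ there. In the variables $a=\Lambda t$ and $v=\Lambda^2w$,
$$\Lambda^2Q=a^2+b^2v-a^2v/\Lambda^2.$$
By (10), applying $\Lambda^{-1}\partial_t$, $\partial_b$ and $\Lambda^{-2}\Delta$ to the exponential produces only polynomial factors in $a,b,v$ with bounded coefficients. The exponential absorbs these, and the cutoffs have bounded derivatives. This proves (13).

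The support of $G_{\lambda j}$ in $(t,b)$ lies inside $(-\pi,\pi)^2$. On that square, expand
$$G_{\lambda j}=\sum_{k,\xi,\eta}c^{\lambda j}_{k\xi\eta}\,e^{i\xi t+i\eta b}P_k(\cos\gamma).$$
Integration by parts, with (11) and (13), gives
$$|c^{\lambda j}_{k\xi\eta}|\lesssim h_k\Lambda^{-d}\Big(1+\frac{k+|\xi|}\Lambda\Big)^{-A}(1+|\eta|)^{-A}.$$
Consequently
$$\sum_{\max(1,k,|\xi|)\ge L}|c^{\lambda j}_{k\xi\eta}|\lesssim\min\{1,(\Lambda/L)^{A-d}\}\,(1+|\eta|)^{-A}.$$
The set $\{\lambda:J(\lambda)=j+i\}$ has $\mu$-measure $O(2^{-2\nu(j+i)})$, and $\Lambda\asymp2^i$ on it. Integrating the last bound over $J(\lambda)\ge j$ therefore gives
$$O\big(2^{-2\nu j}L^{-2\nu}(1+|\eta|)^{-A}\big).$$
After division by $C2^{-2\nu j}(1+|\eta|)^{-A}$, the integrated coefficients satisfy (5). They define $W_{j\eta}$.

Finally, the $j$th summand of (12) vanishes if $2^j\rho>3$ or $2^j\rho'>3$. Otherwise $(2^jt,2^jb)\in(-\pi,\pi)^2$, where the series is valid. Integrating (12) against $\mu$ yields (6), and absolute convergence justifies the rearrangement. ∎

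**Proof of Lemma 7.** Since $\|x-y\|^2=(\rho-\rho')^2+4\rho\rho'w$,
$$r_k(\rho,\rho')=\int e^{-\lambda^2(\rho-\rho')^2}p_k\big(2\lambda\sqrt{\rho\rho'}\big)\,\mu(d\lambda),\qquad p_k(\Lambda)=h_k\int e^{-\Lambda^2w}P_k\,d\omega.$$
The argument of $p_k$ lies in $[\lambda,2\lambda]$. Also $p_k\ge0$, because a positive definite function on the sphere has nonnegative Gegenbauer coefficients (Schoenberg, 1942).

Markov's inequality gives $P_k\ge1-2k^2w$. By (11), $p_k(\Lambda)\gtrsim h_k\Lambda^{1-d}$ whenever $\Lambda\ge C_1k$, for a large constant $C_1$. By (2), $\mu([C_1k,C_2k))\gtrsim k^{-2\nu}$ if $C_2/C_1$ is large. Hence
$$r_k(\rho,\rho)\gtrsim h_kk^{1-d-2\nu}\asymp k^{-2\nu-1}.$$

For the upper bound, integration by parts with (10) and (11) gives $p_k(\Lambda)\lesssim h_k\Lambda^{1-d}(1+k/\Lambda)^{-A}$ for $\Lambda\ge1$ and any fixed $A$. For $\Lambda<1$ the bound holds with $1$ in place of $\Lambda$. Splitting $\mu$ dyadically,
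$$|r_k(\rho,\rho')|\lesssim h_k\sum_{\Lambda\text{ dyadic}}\Lambda^{1-d-2\nu}(1+k/\Lambda)^{-A}(1+\Lambda|\rho-\rho'|)^{-2}.$$
Now use $1+k|\rho-\rho'|\le(1+k/\Lambda)(1+\Lambda|\rho-\rho'|)$ and take $A>d+2\nu+1$. ∎

## B Proof of the Sparsification Lemma

We use Theorem 4 of Lovett and Meka (arXiv version), with starting point zero and with its approximation parameter sent to zero by compactness. It states the following. Let $v_p\in\mathbb R^I$ be finitely many vectors, and let $c_p\ge0$ satisfy $\sum_pe^{-c_p^2/16}\le|I|/16$. Then some $x\in[-1,1]^I$ has at least $|I|/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,v_p\rangle|\le c_p\|v_p\|_2$ for all $p$.

Write $\zeta=\sqrt{\log(2+LT/n)/n}$. By absorbing phases into the $a_i$, we may assume $w_i\ge0$.

**The bound on a grid.** Let $B_1\asymp L$ and $B_2\asymp M$ be integer bounds on the degrees. Take the equispaced grid of $4B_1\times4B_2$ points $p$ on the torus, and let $z_p$ be the value of $z$ at $p$. Then
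$$\sum_p(1+z_p)^{-2}\lesssim L\sum_{j\ge0}(1+j/T)^{-2}\lesssim LT.\tag{14}$$

Suppose that $n'>\max(n,64)$ weights are nonzero. Let $I$ index the $\lfloor n'/2\rfloor$ smallest of them, each of which is at most $2/n'$. Apply the partial coloring theorem to $(w_i)_{i\in I}$ with threshold zero, and to the real and imaginary parts of each $(w_ia_i(p))_{i\in I}$ with threshold
$$c_p=4\sqrt{\log\big(C(2+LT/n')(1+z_p)^2\big)}.$$
The first vector contributes $1\le|I|/32$ to the sum in the hypothesis. By (14), the others contribute at most $|I|/32$ if $C$ is large.

Replacing $x$ by $-x$ if necessary, at least $|I|/4$ coordinates equal $-1$. Replace $w_i$ by $(1+x_i)w_i$ for $i\in I$. The weights stay nonnegative and keep their sum, and at most $8n'/9$ of them remain nonzero. The value at $p$ changes by at most a constant times
$$\frac{c_p\,\Omega(z_p)^2}{\sqrt{n'}}\lesssim\sqrt{\frac{\log(2+LT/n)}{n'}}\;\Omega(z_p),$$
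because $\sqrt{\log(2+z)}\,\Omega(z)$ is bounded.

Repeat until at most $\max(n,64)$ weights remain, and call the result $g$. The changes sum geometrically. Thus $E=f-g$ satisfies $|E(p)|\lesssim\zeta\,\Omega(z_p)$ at every grid point.

**The bound everywhere.** Let $V_B(t)=(4B)^{-1}\sum_l\chi(l/B)e^{ilt}$. Checking on exponentials gives
$$E(t,\gamma)=\sum_pE(p)\,V_{B_1}(t-t_p)\,V_{B_2}(\gamma-\gamma_p).$$
Two summations by parts give $|V_B(t)|+|V_B'(t)|/B\lesssim(1+B|t|)^{-2}$ for $|t|\le\pi$.

Put $u=M|\sin\gamma|$ and $u_p=M|\sin\gamma_p|$. Let $D$ be $M$ times the distance from $\gamma$ to $\gamma_p$ on the circle, so that $|u-u_p|\le D$. Then
$$\Omega(u_p/T)\le(1+D)^{1/4}\,\Omega(\max(u,1)/T).$$
For $u\le T$ this follows from $u_p\le(1+D)\max(u,1)$. For $u\ge T$ it follows from $u\le(1+D)\max(u_p,T)$. Inserting it in the formula for $E$ yields
$$|E|+|\partial_\gamma E|/M\lesssim\zeta\,\Omega(\max(u,1)/T).$$

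This proves Lemma 5 where $u\ge1$. Where $u<1$, integrate $\partial_\gamma E$ from the nearest zero of $\sin\gamma$, at which every $a_i$ vanishes. This gives $|E|\lesssim\zeta uT^{-1/4}\le\zeta\,\Omega(u/T)$. ∎

## C The Two Benchmarks

These arguments are standard. We include them to cover every kernel satisfying (2).

**Lower bounds.** Take the $N\asymp L^d$ points of a cubic grid of spacing $1/L$ in the ball. Gaussian kernel matrices on this grid are positive semidefinite. For $\lambda\ge CL$, diagonal dominance makes their eigenvalues at least $1/2$. Hence $K\succeq cL^{-2\nu}I$.

Let $\tilde K$ have rank at most $N/2$ and entrywise error at most $\varepsilon$. Restricting to its null space gives
$$N^2\varepsilon^2\ge\|K-\tilde K\|_F^2\gtrsim NL^{-4\nu}.$$
If $K-\tilde K$ is positive semidefinite, the same restriction gives
$$N\varepsilon\ge\operatorname{tr}(K-\tilde K)\gtrsim NL^{-2\nu}.$$
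The first inequality fails when $L$ is a small multiple of $L_2$, and the second fails when $L$ is a small multiple of $L_0$. This yields the lower bounds $\varepsilon^{-2d/(4\nu+d)}$ and $\varepsilon^{-d/(2\nu)}$.

**Unrestricted upper bound.** Expand $\chi(\|z\|/2)\kappa(\|z\|)$ in a Fourier series on $(-\pi,\pi)^d$. For each Gaussian in (2), integration by parts bounds the coefficient at frequency $\xi$ by $O(\Lambda^{-d}(1+\|\xi\|/\Lambda)^{-A})$, where $\Lambda=\max(1,\lambda)$. After integration against $\mu$, the coefficients at frequencies of size at least $L$ have absolute sum $O(L^{-2\nu})$.

DeVore and Temlyakov (1995) show that a $d$-variate trigonometric polynomial of degree $O(L)$, whose coefficients have absolute sum at most one, has an $n$-term approximation with uniform error $O\big(\sqrt{\log(2+L^d/n)/n}\big)$. Keep all frequencies below $L_2$. In the $i$th dyadic shell above $L_2$, use $\lfloor2^{-\nu i}L_2^d\rfloor$ terms. This gives $O(L_2^d)$ terms and error
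$$\lesssim L_2^{-2\nu-d/2}\sum_{i\ge0}2^{-3\nu i/2}\sqrt{1+i}\lesssim\varepsilon.$$
With $z=x-y$, each term is a function of $x$ times a function of $y$. Taking real parts gives rank $O(\varepsilon^{-2d/(4\nu+d)})$. ∎
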